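\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bv}[1]{\mathbf{#1}}

\begin{document}
\title{Three-User Cognitive Radio Channels:\\ A Short Proof of Achievability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the achievability theorem of Nagananda, Mohapatra, Murthy and Kishore for five three-user cognitive interference channels with finite alphabets. The 99 rate constraints are instances of one entropy inequality, and all five channels are treated together. Codewords are selected by an exponential race, as in the work of Li and Anantharam, and the receivers search only among the words whose clocks fall below a fixed level. The error analysis then needs one integral, the weak law of large numbers and the union bound. Three of the regions are obtained as stated. The other two are obtained as stated when the two auxiliary variables of the primary sender are independent given the time-sharing variable, as they are in the original code construction. Without this condition the stated regions contain unachievable rates, and a corrected version is proved.
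\end{abstract}

\section{Introduction}
A cognitive sender knows the messages of some other senders before transmission starts. It can use this knowledge to assist them, or to encode against the interference they will cause. With three users, the knowledge can be distributed in several ways. Nagananda, Mohapatra, Murthy and Kishore \cite{nmmk} considered cumulative (CuMS), primary-only (PrMS) and cognitive-only (CoMS) message sharing. Their main result \cite[Theorem 3.1]{nmmk} gives achievable regions for five combinations of message sharing and rate-splitting. Its proof is written out for two of the five, with a separate estimate for every rate constraint.

\emph{Related work:} The scheme of \cite{nmmk} extends the two-user scheme of Devroye et al.\ \cite{dmt} (see also \cite{mon}), which combines Han--Kobayashi rate-splitting \cite{hk} with Gel'fand--Pinsker binning \cite{gp}. Later results on these channels are surveyed in \cite{mtd}. General theorems for schemes of this kind were proved with typicality by Rini and Goldsmith \cite{rg} and by Lee and Chung \cite{lc}. Yassaee et al.\ \cite{yag} and Muramatsu \cite{mur} use random binning or hashing instead, which leads to constraints in the conditional-entropy form used below.

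The closest method is that of Li and Anantharam \cite{la}, who use the Poisson functional representation \cite{le} to select codewords with exactly the desired distribution. Liu and Li \cite{ll} extend it to general networks, using exponential variables on finite alphabets. Our encoder is theirs, and Lemma~\ref{lem} is the standard exponential-race calculation behind their results. A receiver that keeps the shared random points lying below a threshold appears in the sampling protocol of Braverman and Rao \cite{br}.

\emph{Our contribution:} We cut the race off at a fixed level, which turns it into an ordinary sparse codebook for the receivers. Given everything that was sent and received, the codebooks of different sub-messages remain independent, and each unsent word remains unlikely to be in its codebook. Simultaneous decoding can therefore be analyzed by a plain union bound. No covering, Markov or matching lemma is used, no bin rates are introduced, and no distribution is approximated.

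The result concerns finite alphabets and includes the boundaries of the regions. Apart from misprints listed in the Appendix, it differs from \cite[Theorem 3.1]{nmmk} in one respect. In two of the models the primary sender has two auxiliary variables $W_0,W_1$. The code in \cite{nmmk} draws them independently given the time-sharing variable $Q$, but the statement allows them to be dependent, and it is then false. We prove it for all the distributions allowed there, with $I(W_0;W_1|Q)$ subtracted from eight bounds in each of these two models. This term vanishes in the independent case. The Gaussian results and outer bounds of \cite{nmmk} are not considered.

Section II describes the models, and Section III contains the theorem and its proof. Section IV gives the counterexample and compares the proof with earlier ones. Section V concludes. The Appendix matches our constraints with those of \cite{nmmk}.

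\section{Channel Model and Preliminaries}
The channel is memoryless, with finite alphabets and transition law $p(y_1,y_2,y_3|x_1,x_2,x_3)$. The three messages are independent, and message $k$ is uniform on a set of size $2^{\lceil nR_k\rceil}$. Receiver $k$ estimates it from its $n$ outputs. A triple $(R_1,R_2,R_3)$ is achievable if there are deterministic codes whose three average error probabilities tend to zero as $n\to\infty$. The capacity region $\mathfrak{C}$ is the closure of the set of achievable triples.

\subsection{Message Sharing}
The input of sender $k$ is a function of the messages indexed by a set $J_k$:
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
 & $J_1$ & $J_2$ & $J_3$\\ \hline
CuMS & $\{1\}$ & $\{1,2\}$ & $\{1,2,3\}$\\
PrMS & $\{1\}$ & $\{1,2\}$ & $\{1,3\}$\\
CoMS & $\{1\}$ & $\{2\}$ & $\{1,2,3\}$\\ \hline
\end{tabular}
\end{center}

\subsection{Rate-Splitting}
Each message is split into one or two sub-messages, called \emph{layers}, and each layer has an auxiliary random variable on a finite alphabet. Let $O_k$ be the layers of message $k$, and let $D_k\supseteq O_k$ be the layers that receiver $k$ uses in decoding. The five models of \cite{nmmk} are as follows.
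\begin{center}
\begin{tabular}{|c|c|c|c|l|}\hline
Model & $O_1$ & $O_2$ & $O_3$ & Layers used in decoding\\ \hline
$\mathcal{C}^1_{\rm CuMS}$, $\mathcal{C}^1_{\rm PrMS}$ & $W_0,W_1$ & $U_0,U_2$ & $V_0,V_3$ & $D_k=O_k\cup\{W_0,U_0,V_0\}$\\
$\mathcal{C}^2_{\rm CuMS}$, $\mathcal{C}^2_{\rm PrMS}$ & $W$ & $U_1,U_2$ & $V_1,V_3$ & $D_1=\{W,U_1,V_1\}$, $D_2=O_2$, $D_3=O_3$\\
$\mathcal{C}_{\rm CoMS}$ & $W$ & $U$ & $V_0,V_3$ & $D_k=O_k\cup\{V_0\}$\\ \hline
\end{tabular}
\end{center}
Number the layers $1,\ldots,d$ from left to right, call their variables $A_1,\ldots,A_d$, and write $A_S=(A_i)_{i\in S}$.

Sender $k$ knows the layers in $K_k=\bigcup_{j\in J_k}O_j$. The \emph{parents} of a layer $i\in O_k$ are the layers in $\pi(i)=K_k\setminus O_k$, except that $W_1$ has the parent $W_0$. Parents precede their children, and a sender that knows a layer also knows its parents.

\subsection{Distributions and Rate Regions}
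Let $Q$ be a time-sharing variable on a finite alphabet. The five factorizations in \cite[Section II-D]{nmmk} all read
\begin{equation}\label{eq:law}
p(q)\prod_{i=1}^d p(a_i|a_{\pi(i)},q)\prod_{k=1}^3 p(x_k|a_{K_k},q)\;p(y_1,y_2,y_3|x_1,x_2,x_3).
\end{equation}
For such a distribution $p$ and for $S\subseteq D_k$, put
\[
h_i=H(A_i|A_{\pi(i)},Q),\qquad h_{k,S}=H(A_S|A_{D_k\setminus S},Y_k,Q),
\]
with entropies in bits. Let $\mathfrak{R}(p)$ be the set of triples $R_k=\sum_{i\in O_k}r_i$, where the layer rates $r_i\ge0$ satisfy
\begin{equation}\label{eq:region}
\sum_{i\in S}r_i\le\sum_{i\in S}h_i-h_{k,S}
\qquad\text{for all $k$ and all $S\subseteq D_k$ with $S\cap O_k\ne\emptyset$.}
\end{equation}

Bold letters denote words of length $n$, and $p$ with bold arguments denotes the corresponding $n$-fold product. When the conditioning event has probability zero, a conditional probability mass function (pmf) is taken to be an arbitrary fixed pmf.

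\section{Achievability Theorem and Proof}
\begin{theorem}\label{thm}
For each of the five finite-alphabet models, $\bigcup_p\mathfrak{R}(p)\subseteq\mathfrak{C}$, where the union is over all distributions of the form \eqref{eq:law}.
\end{theorem}

For $\mathcal{C}^2_{\rm CuMS}$, $\mathcal{C}^2_{\rm PrMS}$ and $\mathcal{C}_{\rm CoMS}$, the region $\mathfrak{R}(p)$ is the one in \cite{nmmk}. The same holds for $\mathcal{C}^1_{\rm CuMS}$ and $\mathcal{C}^1_{\rm PrMS}$ whenever $I(W_0;W_1|Q)=0$; see the Appendix. The proof uses one elementary fact.

\begin{lemma}\label{lem}
Let $\Omega$ be a finite set, and let the \emph{clocks} $T(\omega)$, $\omega\in\Omega$, be independent exponential variables of mean one. For a pmf $\mu$ on $\Omega$, let $F(\mu)$ minimize $T(\omega)/\mu(\omega)$ over the support of $\mu$, with ties broken by a fixed order. If $\mu(\omega)>0$, $\omega'\ne\omega$ and $\theta\ge0$, then
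\begin{enumerate}
\item[(a)] $P[F(\mu)=\omega]=\mu(\omega)$;
\item[(b)] $P[T(\omega)>\theta\mid F(\mu)=\omega]=e^{-\theta/\mu(\omega)}$;
\item[(c)] $P[T(\omega')\le\theta\mid F(\mu)=\omega]\le\theta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Given $T(\omega)=s$, and up to a null event, $F(\mu)=\omega$ means that $T(\nu)>s\mu(\nu)/\mu(\omega)$ for every $\nu\ne\omega$. Hence
\[
P[F(\mu)=\omega,\ T(\omega)>\theta]
=\int_\theta^\infty e^{-s}\prod_{\nu\ne\omega}e^{-s\mu(\nu)/\mu(\omega)}\,ds
=\mu(\omega)e^{-\theta/\mu(\omega)}.
\]
Setting $\theta=0$ gives (a), and dividing by (a) gives (b). For (c), note that $P[c<T(\omega')\le\theta]\le\theta e^{-c}$ for every $c\ge0$. So, in the integral for (a), the added requirement $T(\omega')\le\theta$ multiplies the factor $\nu=\omega'$ by at most $\theta$.
\end{IEEEproof}

\emph{Proof of Theorem \ref{thm}:} Fix $p$ and rates satisfying \eqref{eq:region}. Let $\mathcal{F}_k$ be the family of sets $S\subseteq D_k$ that contain some $i\in O_k$ with $r_i>0$. Multiplying all rates by $1-\delta$, with $0<\delta<1$, preserves $\mathcal{F}_k$ and makes \eqref{eq:region} strict for every $S\in\mathcal{F}_k$. Since $\mathfrak{C}$ is closed, we may therefore assume that, for some $\epsilon>0$,
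\begin{equation}\label{eq:slack}
\sum_{i\in S}(r_i-h_i+\epsilon)+h_{k,S}+\epsilon\le-\epsilon
\qquad\text{for all $k$ and all $S\in\mathcal{F}_k$.}
\end{equation}
Put $L_i=2^{\lceil nr_i\rceil}$. As $\prod_{i\in O_k}L_i\ge2^{\lceil nR_k\rceil}$, message $k$ can be represented injectively by sub-messages $\ell_i\in\{1,\ldots,L_i\}$, $i\in O_k$.

\subsection{Codebook Generation}
For each layer $i$, let $\Omega_i=\{1,\ldots,L_i\}\times\mathcal{A}_i^n$, where $\mathcal{A}_i$ is the alphabet of $A_i$. Draw clocks $T_i$ on $\Omega_i$, independently across layers, and let $F_i$ be the selection rule of Lemma~\ref{lem}. The codebook of layer $i$ is
\[
\mathcal{B}_i=\{\omega\in\Omega_i:T_i(\omega)\le\theta_i\},
\qquad\theta_i=2^{-n(h_i-\epsilon)}.
\]
Independently of the clocks, draw $\bv{Q}\sim p(\bv{q})$ and then, for each $k$ and each tuple of words $\bv{a}_{K_k}$, an input word $\bv{x}_k(\bv{a}_{K_k})\sim p(\bv{x}_k|\bv{a}_{K_k},\bv{Q})$. The input words are independent given $\bv{Q}$. All these choices are part of the code and are known to every terminal.

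\subsection{Encoding and Transmission}
Given the sub-messages $\ell_1,\ldots,\ell_d$, define words $\bv{A}_1,\ldots,\bv{A}_d$ in this order by
\begin{equation}\label{eq:enc}
(\ell_i,\bv{A}_i)=F_i(\mu_i),\qquad
\mu_i(\ell,\bv{b})=\mathbf{1}\{\ell=\ell_i\}\,p(\bv{b}|\bv{A}_{\pi(i)},\bv{Q}).
\end{equation}
The set $K_k$ contains the parents of its members, so sender $k$ can compute $\bv{A}_{K_k}$ from the messages it knows. It transmits $\bv{X}_k=\bv{x}_k(\bv{A}_{K_k})$.

\subsection{Decoding}
Receiver $k$ \emph{accepts} a tuple $(\hat\ell_i,\hat{\bv{a}}_i)_{i\in D_k}$ if each pair lies in its codebook $\mathcal{B}_i$ and
\begin{equation}\label{eq:test}
p(\hat{\bv{a}}_S|\hat{\bv{a}}_{D_k\setminus S},\bv{Y}_k,\bv{Q})\ge2^{-n(h_{k,S}+\epsilon)}
\qquad\text{for all }S\in\mathcal{F}_k.
\end{equation}
It outputs $(\hat\ell_i)_{i\in O_k}$ from the first accepted tuple in a fixed order, or a default message if there is none.

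\subsection{Analysis of the Error Probability}
Fix the sub-messages. Probabilities are taken over the code and the channel. Let $Z=(\bv{Q},\bv{A},\bv{X},\bv{Y})$ collect the time-sharing word, the selected words, the inputs and the outputs.

\subsubsection{The Joint Distribution}
Fix a value $z=(\bv{q},\bv{a},\bv{x},\bv{y})$. Let $\mu_i^z$ be the nonrandom pmf obtained by putting $\bv{a}_{\pi(i)}$ and $\bv{q}$ in \eqref{eq:enc}. The event
\[
G_i=\{F_i(\mu_i^z)=(\ell_i,\bv{a}_i)\}
\]
depends on $T_i$ alone. If $\bv{Q}=\bv{q}$ and the words before layer $i$ have their prescribed values, then $\mu_i=\mu_i^z$. By induction on $i$,
\[
\{\bv{Q}=\bv{q},\ \bv{A}=\bv{a}\}=\{\bv{Q}=\bv{q}\}\cap G_1\cap\cdots\cap G_d.
\]
Therefore, for any events $E_1,\ldots,E_d$ such that $E_i$ depends on $T_i$ alone,
\[
P[Z=z,E_1,\ldots,E_d]
=p(\bv{q})\prod_{i=1}^dP[G_i\cap E_i]\prod_{k=1}^3p(\bv{x}_k|\bv{a}_{K_k},\bv{q})\;p(\bv{y}|\bv{x}).
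\]
By Lemma~\ref{lem}(a), $P[G_i]=p(\bv{a}_i|\bv{a}_{\pi(i)},\bv{q})$. Taking every $E_i$ to be the sure event shows that $Z$ consists of $n$ independent samples from \eqref{eq:law}. Dividing by $P[Z=z]$, when it is positive, gives
\begin{equation}\label{eq:prod}
P[E_1,\ldots,E_d\mid Z=z]=\prod_{i=1}^dP[E_i\mid G_i].
\end{equation}

\subsubsection{The Transmitted Tuple Is Accepted}
By the weak law of large numbers, the tuple $(\ell_i,\bv{A}_i)_{i\in D_k}$ satisfies \eqref{eq:test} with probability tending to one. By \eqref{eq:prod} and Lemma~\ref{lem}(b),
\[
P[(\ell_i,\bv{A}_i)\notin\mathcal{B}_i]
=\mathbb{E}\exp\left(-\frac{\theta_i}{p(\bv{A}_i|\bv{A}_{\pi(i)},\bv{Q})}\right).
\]
By the same law, the fraction is at least $2^{n\epsilon/2}$ with probability tending to one. So this probability tends to zero as well.

\subsubsection{No Tuple with a Wrong Message Is Accepted}
Consider a tuple with $\hat\ell_j\ne\ell_j$ for some $j\in O_k$, and let
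\[
S=\{i\in D_k:(\hat\ell_i,\hat{\bv{a}}_i)\ne(\ell_i,\bv{A}_i)\}.
\]
Then $L_j>1$, so $r_j>0$ and $S\in\mathcal{F}_k$.

Fix such an $S$ and condition on $Z=z$. The tuple agrees with the transmitted one outside $S$, so \eqref{eq:test} requires
\[
p(\hat{\bv{a}}_S|\bv{a}_{D_k\setminus S},\bv{y}_k,\bv{q})\ge2^{-n(h_{k,S}+\epsilon)}.
\]
The left side is a pmf in $\hat{\bv{a}}_S$. Thus the tuples meeting this requirement form a list, determined by $z$, of size at most $2^{n(h_{k,S}+\epsilon)}\prod_{i\in S}L_i$. By \eqref{eq:prod} and Lemma~\ref{lem}(c), each of them lies in the codebooks with conditional probability at most $\prod_{i\in S}\theta_i$. By the union bound and \eqref{eq:slack}, the conditional probability that one of them is accepted is at most
\[
2^{n(h_{k,S}+\epsilon)}\prod_{i\in S}L_i\theta_i\le2^{d}\,2^{-n\epsilon}.
\]
Averaging over $z$ and summing over the at most $2^d$ sets $S$ gives a bound that tends to zero.

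Receiver $k$ is correct whenever the transmitted tuple is accepted and no tuple with a wrong message is. None of the bounds depends on the messages. The sum of the three average error probabilities therefore has expectation tending to zero over the random code. For each $n$, some realization of the code does at least as well as this expectation, and it has deterministic encoders and decoders. \hfill$\blacksquare$

\section{Discussion}
\subsection{Dependent Auxiliary Variables at the Primary Sender}
The statement in \cite{nmmk} permits any $p(w_0,w_1,x_1|q)$, whereas its code \cite[Appendix D]{nmmk} generates the $W_0$ and $W_1$ codewords independently given $Q$. The two-user region of \cite{dmt} has this independence as a hypothesis. It cannot be omitted unless the bounds are changed.

\begin{proposition}
For every finite-alphabet channel, the regions stated in \cite{nmmk} for $\mathcal{C}^1_{\rm CuMS}$ and $\mathcal{C}^1_{\rm PrMS}$, with $p(w_0,w_1,x_1|q)$ unrestricted, contain unachievable triples.
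\end{proposition}
\begin{IEEEproof}
Let $W_0=W_1$ be uniform on $2^b$ points, and let $Q$, the other auxiliary variables and the inputs be constant. The outputs are then independent of $W_0$. Each of the eight stated bounds involving the rate $R_{11}$ of $W_1$ has right side $b$; for example, $I(W_1;W_0,U_0,V_0,Y_1|Q)=b$. All other right sides are nonnegative. Taking $R_{11}=b$ and the other rates zero puts $(b,0,0)$ in the stated region for every positive integer $b$. But Fano's inequality gives $R_1\le\log_2|\mathcal{Y}_1|$ for every achievable triple.
\end{IEEEproof}

In this example the correction $I(W_0;W_1|Q)$ equals $b$, so \eqref{eq:region} forces $R_{11}=0$.

\subsection{Comparison with Other Proofs}
A proof by typicality must show that separately selected codewords are jointly typical. It must also handle the dependence that selection creates between the unselected codewords and the outputs. Neither step is argued in \cite{nmmk}. They can be supplied by a Markov lemma and by the methods of \cite{mlk,lc}. Here both follow from the factorization that gives \eqref{eq:prod}.

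A proof by the method of \cite{yag} needs a theorem on the near-uniformity of bin indices and a Slepian--Wolf theorem. It then transfers the error bound between two experiments in total variation and eliminates the auxiliary bin rates. Section III has a single experiment, whose law is exactly the product of \eqref{eq:law}.

The network decoder of \cite{ll} ranks the candidates of one layer at a time and converts the ranks into new distributions. Its analysis uses the generalized Poisson matching lemma and a further refinement lemma. The resulting conditions \cite[Corollary 5]{ll} depend on a decoding order. For instance, with $Q$ constant and the order $A_1,A_2,A_3$, the condition for $S=\{1,3\}$ contains $I(A_3;Y_k)$, where \eqref{eq:region} has the possibly larger term $I(A_3;A_2,Y_k)$. The fixed thresholds $\theta_i$ remove the ranks, both lemmas and the order.

\section{Conclusions}
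We proved the five finite-alphabet achievable regions of \cite{nmmk} by one argument, with a necessary correction when $W_0$ and $W_1$ are dependent given $Q$. The exponential race gives the transmitted words their exact distribution, and the threshold reduces decoding to counting. The only property of message sharing used in the proof is that layers can be ordered after their parents, and that a sender who knows a layer knows its parents.

\appendix[The Rate Constraints Written Out]
Let $S=\{i_1<\cdots<i_m\}\subseteq D_k$. We have
\begin{align*}
h_i&=H(A_i|Q)-I(A_{\pi(i)};A_i|Q),\\
h_{k,S}&=H(A_S|Q)-I(A_S;A_{D_k\setminus S},Y_k|Q).
\end{align*}
By the chain rule, the right side of \eqref{eq:region} therefore equals
\begin{equation}\label{eq:mi}
I(A_S;A_{D_k\setminus S},Y_k|Q)
+\sum_{j=2}^m I(A_{i_1},\ldots,A_{i_{j-1}};A_{i_j}|Q)
-\sum_{i\in S}I(A_{\pi(i)};A_i|Q).
\end{equation}
This is the form of the bounds in \cite[Appendices A--C]{nmmk}, where equal terms of opposite sign are sometimes canceled. The rates of $W_0,W_1,U_0,U_1,U_2,V_0,V_1,V_3$ are called $R_{10},R_{11},R_{20},R_{21},R_{22},R_{30},R_{31},R_{33}$ there, and that of $W$ is $R_{11}$. In $\mathcal{C}_{\rm CoMS}$, the rates of $W,U,V_0,V_3$ are instead called $R_1,R_2,R_{31},R_{33}$.

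For example, take $\mathcal{C}^2_{\rm CuMS}$, $k=1$ and $S=\{W,U_1,V_1\}$. The two terms $I(W;U_1|Q)$ cancel, leaving
\[
R_{11}+R_{21}+R_{31}\le I(W,U_1,V_1;Y_1|Q)+I(W,U_1;V_1|Q)-I(W,U_1,U_2;V_1|Q),
\]
which is inequality (10) of \cite{nmmk}.

Receiver $k$ contributes $2^{|D_k|}-2^{|D_k\setminus O_k|}$ sets $S$, and \cite{nmmk} lists one bound for each:
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
Model & $k=1$ & $k=2$ & $k=3$ & Total\\ \hline
$\mathcal{C}^1_{\rm CuMS}$, $\mathcal{C}^1_{\rm PrMS}$ & 12 & 12 & 12 & 36 each\\
$\mathcal{C}^2_{\rm CuMS}$, $\mathcal{C}^2_{\rm PrMS}$ & 4 & 3 & 3 & 10 each\\
$\mathcal{C}_{\rm CoMS}$ & 2 & 2 & 3 & 7\\ \hline
\end{tabular}
\end{center}
The only term of \eqref{eq:mi} missing from those lists is the summand $I(W_0;W_1|Q)$ of the last sum. It arises from the parent of $W_1$, and so affects exactly the eight subsets of $D_1$ that contain $W_1$.

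We read the misprints in those lists as follows. The terms $I(W_0,W_1|Q)$ and $I(W_0,U_0|Q)$ have semicolons in place of commas, and a doubled minus sign is a single one. In Appendix A of \cite{nmmk} we restore a missing letter $R$, the plus sign in the example above, and the conditioning on $Q$ in the bound on $R_{10}+R_{11}$. That conditioning is present in the same bound in Appendices B and D there.

\end{document}
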